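\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\phih}{\widehat{\phi}}
\newcommand{\fnl}{{f_{\rm NL}}}
\newcommand{\Ex}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Rb}{\boldsymbol{R}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\oneb}{\boldsymbol{1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\newtheorem{result}{Result}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the non-existence of unbiased estimators\\ of $\fnl$ in CMB non-Gaussianity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Tenorio on the local model of CMB non-Gaussianity: no function of one
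observation is a finite variance unbiased estimator of $\fnl$ for all values of $\fnl$ and of the
variance of the Gaussian field. We prove it with one substitution and one use of the
Cauchy-Schwarz inequality. The idea is to send $\fnl$ to infinity along a curve of parameters on
which the support of the data does not move. The same argument applies to any number of
observations with any nonsingular correlation matrix, which answers a question left open by Tenorio.
\end{abstract}

\section{Introduction}
In the local model of primordial non-Gaussianity, the $n$ pixels of a sky map are
\begin{equation}\label{eq:local}
Y_i = U_i + \phi\,(\,U_i^2-\sigma^2\,),
\end{equation}
where $\phi$ stands for $\fnl$ and $\Ub=(U_1,\dots,U_n)$ is $N(\boldsymbol{0},\sigma^2\Rb)$ for a
correlation matrix $\Rb$. An {\it estimator} is a measurable real function $\phih$ of
$\Yb=(Y_1,\dots,Y_n)$. It is {\it unbiased} if $\Ex\,\phih(\Yb)=\phi$ for every $\phi\in\R$ and every
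$\sigma>0$, and it has {\it finite variance} if $\Var\,\phih(\Yb)<\infty$ at each of these parameter
values.

Babich \cite{babich} and Creminelli et al.\ \cite{crem} compared estimators of $\phi$ with the
Cramer-Rao bound, using expansions for weak non-Gaussianity. Tenorio \cite{tenorio} studied the
exact model instead. He pointed out that the support of the data depends on the parameters, and
his main theorem \cite[Section 2.4 and Appendix]{tenorio} states that for $n=1$ there is no finite
variance unbiased estimator. He left the case $n>1$ open.

The only earlier proof we know of is the original one. It notes that $\phih(Y/\alpha)/\alpha$ would also be
unbiased and argues that its mean tends to zero as $\alpha\to\infty$. This takes the noncentral
$\chi^2$ probability density function (PDF), a monotonicity property of that function, dominated
convergence, and two estimates of an integral with a moving singular endpoint. One estimate is for
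$\phih$ bounded near the origin and the other for $\phih$ with a power singularity there. The
remaining estimators are referred to a Mellin transform analysis that is not written out.

We will need none of these steps. Our one tool is the Cauchy-Schwarz inequality, applied to
$h\sqrt{p}$ and $q/\sqrt{p}$: if $p$ and $q$ are PDFs on a set where $p>0$, then
\begin{equation}\label{eq:cs}
\left(\,\int |\,h\,|\,q\,\right)^2 \leq \int h^2\,p\;\int \frac{q^2}{p}.
\end{equation}
Its use in unbiased estimation goes back to Barankin \cite{barankin}, Hammersley \cite{hammersley}
and Chapman \& Robbins \cite{chapman}. A familiar problem shows how it rules out estimators.

\medskip\noindent
{\bf Example.} Let $X\sim N(\theta,1)$ and suppose that $h(X)$ has mean $1/\theta$ and finite variance for
every $\theta>0$. With $p$ and $q$ the PDFs of $N(1,1)$ and $N(\theta,1)$, inequality \eqref{eq:cs} gives
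\[
\frac{1}{\theta^2}\leq e^{(\theta-1)^2}\int h^2\,p,
\]
which fails as $\theta\to0$. The parameter blows up while the distribution hardly changes.
(See Andrews \& Armstrong \cite{andrews} for more on this problem, and Liu \& Brown \cite{liu} and
Hirano \& Porter \cite{hirano} for general obstructions of a similar kind.)

\medskip
Our contribution is a curve of parameters on which \eqref{eq:local} behaves like this example.
Section \ref{sec:toy} gives the curve and the complete proof of Tenorio's theorem, and
Section \ref{sec:gen} repeats the proof for $n$ correlated observations. The Appendix contains two
refinements that are not used elsewhere.

\section{The toy case}\label{sec:toy}
In this section there is a single observation $Y=U+\phi\,(U^2-\sigma^2)$ with $U\sim N(0,\sigma^2)$.

\subsection{Keeping the support fixed}
For $\phi>0$, completing the square as in \cite[Section 2.1]{tenorio} shows that the support of $Y$
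starts at $-1/(4\phi)-\phi\sigma^2$. The PDF of $Y$ is infinite at this point, and the work in the
original proof comes largely from letting the point move. We hold it at $-1$ by setting
$1/(4\phi)=m^2$ and $\phi\sigma^2=1-m^2$. This still leaves $\phi$ free to go to infinity.

\subsection{Non-existence of unbiased estimators}
\begin{result}[Tenorio]\label{res:main}{\rm
There is no measurable function $\phih:\R\to\R$ such that
\[
\Ex\,\phih(Y)=\phi,\qquad \Var\,\phih(Y)<\infty
\]
for all $\phi\in\R$ and all $\sigma>0$.}
\end{result}
\noindent
{\em Proof:} Suppose there is one. For $0<m\leq 1/2$, take
\begin{equation}\label{eq:curve}
\phi=\frac{1}{4m^2},\qquad \sigma^2=4m^2\,(1-m^2).
\end{equation}
Then $X=m+U/(2m)$ is $N(m,1-m^2)$ and
\[
X^2-1=U+\phi\,U^2-(1-m^2)=Y .
\]
Thus $\phih(Y)=h(X)$, where $h(x)=\phih(x^2-1)$ does not depend on $m$. Since $3/4\leq 1-m^2<1$,
the Gaussian PDF $q_m$ of $X$ satisfies
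\[
q_m(x)^2\leq e^{-(x-m)^2}\leq e^{-x^2+|x|},\qquad
\frac{1}{q_{1/2}(x)}=\sqrt{\frac{3\pi}{2}}\;e^{2(x-1/2)^2/3}\leq 3\,e^{2x^2/3+|x|}.
\]
By unbiasedness and \eqref{eq:cs},
\[
\frac{1}{16\,m^4}=\left(\,\int h\,q_m\,\right)^2
\leq \left(\,\int h^2\,q_{1/2}\,\right)\int_{-\infty}^\infty 3\,e^{-x^2/3+2|x|}\,dx .
\]
The first factor on the right is $\Ex\,\phih(Y)^2$ at $\phi=1$, $\sigma^2=3/4$. So the right side is
finite and independent of $m$, while the left side tends to infinity as $m\to0$. This is a
contradiction.\eop

Note that no assumption is made on the behavior of $\phih$ near the origin, and that the variance has
to be finite at only one parameter value.

\section{The general case}\label{sec:gen}
The substitution acts on each pixel separately, so it applies equally well to a whole map.

\subsection{Correlated observations}
We keep $\Rb$ fixed, so the estimator is allowed to depend on it. The choice $\Rb=\Ib$ gives the case
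of independent observations left open in \cite[Section 2.4]{tenorio}.

\begin{result}\label{res:gen}{\rm
For any $n\geq1$ and any nonsingular correlation matrix $\Rb$, there is no finite variance unbiased
estimator of $\phi$ in the model \eqref{eq:local}.}
\end{result}
\noindent
{\em Proof:} Suppose $\phih$ is one, and take the parameters \eqref{eq:curve}. Let $\oneb=(1,\dots,1)$ and
$\Xb=m\oneb+\Ub/(2m)$, so that $Y_i=X_i^2-1$ for each $i$. The vector $\Vb=\Rb^{-1/2}\Xb$ is
$N(m\ab,(1-m^2)\Ib)$ with $\ab=\Rb^{-1/2}\oneb$, and $\phih(\Yb)=h(\Vb)$ for a function $h$ that does not
depend on $m$. The PDF $q_m$ of $\Vb$ satisfies
\[
q_m(\vb)^2\leq e^{-\|\vb-m\ab\|^2}\leq e^{-\|\vb\|^2+\|\ab\|\|\vb\|},\qquad
\frac{1}{q_{1/2}(\vb)}\leq C\,e^{2\|\vb\|^2/3+\|\ab\|\|\vb\|},
\]
where $C=(3\pi/2)^{n/2}\,e^{\|\ab\|^2/6}$. By unbiasedness and \eqref{eq:cs},
\[
\frac{1}{16\,m^4}\leq \left(\,\int h^2\,q_{1/2}\,\right)
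\int_{\R^n} C\,e^{-\|\vb\|^2/3+2\|\ab\|\|\vb\|}\,d\vb .
\]
The right side is again a finite constant, and $m\to0$ gives a contradiction.\eop

\subsection{The role of $\sigma$}
In the theorem of \cite{tenorio}, as here, one function $\phih$ has to serve for every $\sigma$. This
requirement cannot be dropped from Result \ref{res:gen}.

\medskip\noindent
{\bf Example.} Let $Y_1$ and $Y_2$ be independent and write $c=\phi\sigma$. Expanding the powers
of \eqref{eq:local} and inserting the Gaussian moments gives
\[
\Ex\,Y_i^2=\sigma^2(1+2c^2),\quad \Ex\,Y_i^3=\sigma^3(6c+8c^3),\quad
\Ex\,Y_i^5=\sigma^5(60c+680c^3+544c^5).
\]
Since $34\,(1+2c^2)(6c+8c^3)=204c+680c^3+544c^5$, we obtain
\[
\Ex\left(\,\frac{34\,Y_1^2\,Y_2^3-Y_1^5}{144\,\sigma^6}\,\right)=\phi
\]
for every $\phi$. Thus, when $\sigma$ is known, a polynomial in two independent observations has mean
exactly $\phi$ and finite variance.

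\section{Summary}
On the curve \eqref{eq:curve}, the data are a fixed function of a Gaussian vector whose distribution has
a nondegenerate limit as $\phi\to\infty$. By the Cauchy-Schwarz inequality, the mean of a finite variance
estimator stays bounded along the curve, so it cannot equal $\phi$. This proves Tenorio's theorem and
extends it to every sample size and every nonsingular correlation matrix.

These statements are about exact unbiasedness with $\sigma$ unknown. They do not conflict with the
approximately unbiased estimators of \cite{babich,crem}.

\appendix
\section{Two refinements for a single observation}
The hypotheses of Result \ref{res:main} can be weakened in two different ways. First, the condition on
the variance can be removed.

\begin{result}{\rm
For $n=1$ there is no unbiased estimator of $\phi$, even with infinite variance.}
\end{result}
\noindent
{\em Proof:} Suppose $\phih$ is unbiased, so that in particular $\Ex\,|\,\phih(Y)\,|<\infty$ for all $\phi$ and
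$\sigma$. Define $h$ and $q_m$ as in the proof of Result \ref{res:main}. From $(x-m)^2\geq x^2/2-m^2$ we get
$q_m(x)\leq 2\,e^{-x^2/4}$. As $h$ is even,
\[
\frac{1}{4m^2}\leq 4\int_0^\infty |\,h(x)\,|\,e^{-x^2/4}\,dx
\]
for $0<m\leq1/2$, and it suffices to show that this integral is finite. The part over $[0,1]$ is finite
because $\int|\,h\,|\,q_{1/2}<\infty$. For the rest, take $\phi=1/4$ and $\sigma^2=8$. Then $Y=W^2-3$ with
$W=1+U/2\sim N(1,2)$, whose PDF is at least $(4\pi)^{-1/2}e^{-w^2/4}$ for $w\geq\sqrt3$. The substitution
$w=\sqrt{x^2+2}$ has $dw/dx\geq1/\sqrt3$ for $x\geq1$, and so
\[
\frac{e^{-1/2}}{\sqrt3}\int_1^\infty|\,h(x)\,|\,e^{-x^2/4}\,dx
\leq\int_{\sqrt3}^\infty|\,\phih(w^2-3)\,|\,e^{-w^2/4}\,dw
\leq\sqrt{4\pi}\;\Ex\,|\,\phih(Y)\,|<\infty .
\]
\eop

Second, the dimensionless parameter $\phi\sigma$ is unbounded on the curve \eqref{eq:curve}, whereas the
rescaling in \cite{tenorio} leaves it unchanged. Inequality \eqref{eq:cs} also gives the conclusion with
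$\phi\sigma$ fixed, however small, if we first average over $\sigma$. The use of such averages in variance
bounds is due to Kiefer \cite{kiefer}.

\begin{result}{\rm
Let $n=1$ and $c\neq0$. No estimator has mean $\phi$ and finite variance at every $(\phi,\sigma)$ with
$\phi\sigma=c$.}
\end{result}
\noindent
{\em Proof:} Suppose $\phih$ does. Replacing $\phih(y)$ by $-\phih(-y)$ if necessary, we may assume $c>0$.
Then $Y=\sigma W$, where $W=X^2-\ell$, $\ell=c+1/(4c)$ and $X\sim N(1/(2\sqrt c),\,c)$. If $g$ is the PDF of
$X$, that of $W$ is
\[
p(y)=\frac{g(\sqrt{y+\ell}\,)+g(-\sqrt{y+\ell}\,)}{2\sqrt{y+\ell}},\qquad y>-\ell .
\]
It is continuous and positive, it is bounded away from zero on $(-\ell,1]$, and
$p(y)=e^{-y/(2c)+o(y)}$ as $y\to\infty$.

Now draw $\sigma$ uniformly from $(0,1)$, independently of $W$. Conditioning on $W$ shows that $\sigma W$ has
the PDF $k(y)=\Ex\,(\,|\,W\,|^{-1}I_{W/y>1}\,)$, $y\neq0$, where $I$ denotes an indicator. It vanishes for
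$y\leq-\ell$ and satisfies
\[
k(y)\leq|\,y\,|^{-1/4}\,\Ex\,|\,W\,|^{-3/4},\qquad
k(y)\leq P[\,W>y\,]=e^{-y/(2c)+o(y)}\quad(y\geq1).
\]
Here $\Ex\,|\,W\,|^{-3/4}<\infty$ because $p$ is bounded near zero. The two bounds show that $k^2/p$ is
integrable on $(-\ell,1]$ and on $[1,\infty)$, respectively. Also $\int\phih^{\,2}p<\infty$, as the variance is
finite at $\sigma=1$. Hence $\int|\,\phih\,|\,k<\infty$ by \eqref{eq:cs}. But by Tonelli's theorem,
\[
\int|\,\phih\,|\,k=\int_0^1\Ex\,|\,\phih(sW)\,|\,ds\geq\int_0^1\frac{c}{s}\,ds=\infty,
\]
a contradiction.\eop

\end{document}
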